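# Hot deck imputation from a minimal donor pool via copula density weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula density weighting imputes a response by selecting one donor from a sample of the marginal distribution, and its existing guarantee concerns a single imputed value. We ask how many donors are needed to make a whole file of $m$ imputed records indistinguishable, in total variation, from a random sample of the joint distribution. For a continuous response, selection with replacement needs far more than $m^2$ donors. We show that, for dependent variables, $m+r$ donors suffice exactly when $r/\sqrt m\to\infty$, and that this law holds if and only if the copula density is square integrable. A one-pass sampler, which divides the copula weights by the remaining stock of donors, attains it under an $L^2\log L$ condition. This condition cannot be relaxed by any unbounded factor for one-pass methods. We also characterize when $O(m)$ donors suffice, and show that $m+o(m)$ are then enough. In particular, the square-root law holds for nondegenerate Gaussian copulas, while tail dependence rules out every pool of linear size.

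**Keywords:** Broken samples; Copula density; Hot deck imputation; Soft local times; Tail dependence; Total variation.

**Mathematics Subject Classification (2020):** 62D10, 62H05, 60G55

## 1 Introduction

Suppose that a covariate vector $X$ is recorded for $m$ recipients, and that a response $Y$ is recorded for $n$ other units, the donors. A hot deck completes the recipient file by copying one donor value into each record (Andridge and Little, 2010). Anonymous (n.d.) proposed to select the donor with probability proportional to an estimate of the copula density $\rho_0(x,y)$, and proved that one imputed value has approximately the right conditional distribution. An analyst, however, works with the whole file. If its law is within total variation distance $\varepsilon$ of that of a random sample, then every test or confidence set computed from it has its complete-data error probabilities up to $\varepsilon$. This paper studies how many donors such a guarantee requires.

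Earlier work falls into three groups. The first resamples a pool towards a single target. Liu et al. (2019) and Block and Polyanskiy (2023) give sharp bounds for selecting one observation. For $m$ observations, the resampling guarantee of Thams et al. (2023) needs $m=o(\sqrt n)$ under a second moment condition, and the pool size rule of Li (2007) is linear in $m$ only for bounded weights. These results do not exploit the fact that a donor passed over by one recipient is useful to another.

The second group rests on the soft local times of Popov and Teixeira (2015), which do reuse such donors. Their coupling places an exact sample inside a Poisson pool of mean size $L$ on the event
$$\sup_y\sum_{i=1}^m\xi_i\rho_0(X_i,y)\le L,\tag{1}$$
where the $\xi_i$ are independent standard exponentials. This gives a surplus just above $\sqrt m$ when a uniform central limit theorem holds, but that requirement fails already for the Gaussian copula. The refinement of de Bernardini et al. (2018) assumes Hölder densities bounded away from zero.

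The third group studies broken samples, in which the pairing of a bivariate sample is lost. Bai and Hsing (2005) and Jiao et al. (2025) determine when dependence remains detectable. There the unmatched observations are independent of the matched ones, whereas a hot deck chooses which donors to leave out.

We introduce a sampler that keeps track of the stock of unused donors and rations the values that are running short. Rationing slightly distorts the imputations, but it replaces the supremum in (1) by an integral. The resulting error bound is nonasymptotic, has a universal constant, allows an estimated copula density, and assumes no smoothness or boundedness.

Combining this bound with an offline construction and with lower bounds, we obtain three thresholds. First, the square-root law for the number of spare donors holds if and only if $\rho_0\in L^2$. Second, when recipients must be served on arrival, the sharp integrability condition is $L^2\log L$. Without it, one-pass methods can fail with $m^{0.99}$ spare donors although $m^{0.51}$ suffice offline. Third, a pool of linear size suffices if and only if $\rho_0$ satisfies a weak $L^2$ condition, and then our sampler needs only $m+o(m)$ donors.

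Section 2 gives the sampler and its error bound. Sections 3 and 4 treat square-root surpluses and linear pools. Section 5 works out standard copulas, and Section 6 discusses limitations. The theorems are proved in the supplemental material (SM).

## 2 Joint imputation with stock-adjusted copula density weighting

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have law $P$, marginals $\mu$ and $\nu$, and copula density $\rho_0=dP/d(\mu\otimes\nu)$ in the original coordinates. Thus $\rho_0$ integrates to one in each argument. Put
$$R=\rho_0(X,Y),\qquad (X,Y)\sim P.$$
Then $\mathrm Ef(R)=\int\rho_0f(\rho_0)\,d(\mu\otimes\nu)$, and in particular $\mathrm ER=\|\rho_0\|^2_{L^2(\mu\otimes\nu)}$.

The recipients $X_1,\dots,X_m\sim\mu$ and the donors $\widetilde Y_1,\dots,\widetilde Y_n\sim\nu$ are all independent. We call $r=n-m\geq 0$ the *surplus*. A *hot deck* is a randomized choice of distinct indices $J_1,\dots,J_m$, with output $\widehat Y_i=\widetilde Y_{J_i}$. It is *online* if $J_i$ depends only on $X_1,\dots,X_i$, the donors and an independent random seed. Its *error* is the total variation distance between the law of $(X_i,\widehat Y_i)_{i\le m}$ and $P^{\otimes m}$. Let $\Delta(m,n)$ and $\Delta^{\rm on}(m,n)$ be the infimum of the error over all hot decks and over online ones, respectively. These hot decks may depend on $P$.

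When $Y$ is continuous, requiring distinct indices loses nothing, because ties have probability zero under $P^{\otimes m}$. Ties also limit copula density weighting with replacement. Its indices are independent and identically distributed given the pool, so by the birthday inequality its error is at least $1-\exp\{-m(m-1)/(2n)\}$.

Let $\widehat\rho\ge0$ be a fixed working copula density, for instance one trained on independent data. Assume $r\ge4$ and set
$$s=r/4,\qquad L=m+3s,\qquad k_i=m-i+s,\qquad \ell_i=k_i+s(k_i/k_0)^{1/4}\quad(0\le i\le m).$$

**Step 1.** Draw $N\sim{\rm Poisson}(L)$, declare the first $\min(N,n)$ donors active, and set $h_0\equiv L$.

**Step 2.** For $i=1,\dots,m$, compute
$$w_i(y)=\frac{\widehat\rho(X_i,y)}{\max\{h_{i-1}(y),\ell_{i-1}\}},\qquad S_i=\sum_{j\ \rm active}w_i(\widetilde Y_j).\tag{2}$$
Select the active donor $J_i=j$ with probability $w_i(\widetilde Y_j)/S_i$ and deactivate it. Independently draw an exponential variable $\xi_i$ with rate $S_i$, and set $h_i=h_{i-1}\exp(-\xi_iw_i)$. If $S_i=0$, abort and serve the remaining recipients with arbitrary unused donors.

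This hot deck is online. It evaluates $h_i$ only at the donors, takes $O(mn)$ operations, and needs no knowledge of $\mu$ or $\nu$. The following lemma identifies $h_i$ as the remaining stock.

**Lemma 2.1** *Run the sampler with $N$ active donors in place of $\min(N,n)$. Given $(X_l,\xi_l,\widehat Y_l)_{l\le i}$ and no abortion so far, the active donors form a Poisson process with intensity $h_i\,d\nu$.*

Where $h_{i-1}\ge\ell_{i-1}$, the denominator in (2) cancels the depletion caused by earlier recipients. Elsewhere the values are rationed. The fourth root in $\ell_i$ releases a reserve of $s$ donors gradually, and fastest near the end.

**Theorem 2.1** *Let $R_n=\min(R,n)$ and $H^2=\int(\sqrt{\widehat\rho}-\sqrt{\rho_0})^2\,d(\mu\otimes\nu)$. There is a universal constant $C$ such that, for all $m\ge1$ and $r\ge4$, the error of Steps 1 and 2 satisfies*
$${\rm error}^2\le C\left[\frac mn\,\mathrm E\left\{R_n\log\left(1+\frac{nR_n}{r^2}\right)\right\}+mH^2\right].\tag{3}$$

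The first term is the cost of a finite pool, and the second is the cost of estimating $\rho_0$. Since $\log(1+z)\le z$, a simpler consequence is
$${\rm error}\le C\sqrt m\,\big\{(\mathrm ER_n^2)^{1/2}/r+H\big\}.\tag{4}$$
If $\rho_0\ge c>0$, then $H\le c^{-1}\|\widehat\rho-\rho_0\|_{L^2(P)}$, so convergence rates for deep copula density estimators can be inserted directly.

## 3 Donor pools with a square-root surplus

From now on $P$ is fixed and $m\to\infty$.

**Theorem 3.1** *Suppose that $X$ and $Y$ are not independent.*

*(i) If $\Delta(m,m+r_m)\to0$, then $r_m/\sqrt m\to\infty$.*

*(ii) If $\mathrm ER<\infty$, then $\Delta(m,m+r_m)\to0$ whenever $r_m/\sqrt m\to\infty$.*

*(iii) If $\mathrm ER=\infty$, then $\Delta(m,m+r_m)\to1$ for some sequence with $r_m/\sqrt m\to\infty$.*

Thus the square-root law holds exactly when the $\chi^2$-divergence between $P$ and $\mu\otimes\nu$ is finite. The hot deck behind (ii) inspects all recipients before assigning donors. The next theorem shows that this is necessary in general, but not once a logarithm is added to the moment condition.

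**Theorem 3.2** *(i) If $\mathrm E\{R\log(1+R)\}<\infty$, then Steps 1 and 2 with $\widehat\rho=\rho_0$ have vanishing error whenever $r_m/\sqrt m\to\infty$.*

*(ii) Let $\psi:[0,\infty)\to[1,\infty)$ satisfy $\psi(t)=o(\log t)$ as $t\to\infty$. There is a law $P$ with $\mathrm E\{R\psi(R)\}<\infty$ such that*
$$\limsup_{m\to\infty}\Delta^{\rm on}(m,m+\lfloor m^\gamma\rfloor)=1\quad\text{for every }\gamma<1.$$

For dependent variables satisfying the condition in (i), the sampler therefore succeeds with every surplus sequence for which any hot deck succeeds. The law in (ii) has $\mathrm ER<\infty$, so it separates online from offline imputation by a factor of nearly $\sqrt m$ in the surplus.

## 4 Donor pools of linear size

Beyond square integrability, the pool size is governed by the tail of $R$.

**Theorem 4.1** *For all $n\ge m$,*
$$\Delta(m,n)\ge\tfrac1{16}\min\{1,m\,\mathrm P(R>2n)\}.\tag{5}$$
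*Moreover, the following statements are equivalent:*

*(a) $t\,\mathrm P(R>t)\to0$ as $t\to\infty$;*

*(b) $\Delta(m,n_m)\to0$ for some $n_m=O(m)$;*

*(c) Steps 1 and 2 with $\widehat\rho=\rho_0$ have vanishing error for some $n_m=m+o(m)$.*

*If instead $\mathrm P(R>t)\asymp t^{-\alpha}$ with $0<\alpha\le1$, then $\Delta(m,n_m)\to0$ if and only if $n_m/m^{1/\alpha}\to\infty$, and in that case the same sampler has vanishing error.*

There is consequently no copula for which, say, two donors per recipient are asymptotically necessary and sufficient. For tails $\mathrm P(R>t)\asymp t^{-\alpha}$, the threshold for the surplus is $\sqrt m$ for every $\alpha>1$, and it jumps to $m$ at $\alpha=1$.

## 5 Examples

*Bounded copula densities.* If $\rho_0\le B$, as in Anonymous (n.d.), then (4) bounds the error by $C\sqrt m(B/r+H)$ in every dimension $d$.

*Gaussian copulas.* Let $X$ and $Y$ be jointly standard normal with correlation $c$, where $0<|c|<1$. A Gaussian integration shows that $\rho_0\in L^p$ whenever $1\le p<1+1/|c|$. Hence Theorem 3.2(i) applies, and $r/\sqrt m\to\infty$ is necessary and sufficient.

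In comparison, rejection sampling uses on average $\sup_y\rho_0(x,y)=(1-c^2)^{-1/2}e^{x^2/2}$ donors for a recipient at $x$, which has infinite mean. Condition (1) does not give the square-root law either. The integral $\int\rho_0(x,y)^2\mu(dx)$ is finite but unbounded in $y$. By the central limit theorem at a large fixed $y$, condition (1) with $L=m+t\sqrt m$ fails with asymptotic probability at least $1/2$, for every $t$.

*Tail dependent copulas.* Let an absolutely continuous bivariate copula $\mathsf C$ satisfy $\mathsf C(u,u)/u\to\lambda>0$ as $u\downarrow0$. We have $\mathsf C(u,u)\le tu^2+\mathrm P(R>t)$, and the choice $u=\lambda/(2t)$ gives
$$\liminf_{t\to\infty}t\,\mathrm P(R>t)\ge\lambda^2/4.$$
Upper tail dependence follows by reflection. Thus no pool of linear size has vanishing error for the Student $t$ copula, or for the Clayton and Gumbel copulas with positive dependence.

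The Clayton density with parameter $\theta>0$ satisfies
$$(1+\theta)(uv)^{-\theta-1}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}\le(1+\theta)/\max(u,v),$$
so that $\mathrm P(R>t)\le(1+\theta)/t$. Its exact requirement is therefore $n/m\to\infty$, however small $\theta$ is.

## 6 Discussion

The number of donors needed for a whole file is decided by the integrability of the copula density, and smoothness and dimension play no role. The guarantee concerns the recipient file alone, as in statistical matching or synthetic data release. It does not cover an analysis that pools recipients with their donors. With an estimated density, the bound vanishes only if $mH^2\to0$, which typically calls for a training sample much larger than $m$. The constant in (3) has not been optimized. When $\mathrm ER=\infty$ and $t\,\mathrm P(R>t)\to0$, we have shown that the square-root law fails and that a surplus $o(m)$ suffices, but we have not found the exact order.

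## References

R. R. Andridge and R. J. A. Little. A review of hot deck imputation for survey non-response. *International Statistical Review*, 78:40–64, 2010.

Anonymous. Distributional learning via deep copula density weighting. Manuscript, n.d.

Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *Conference on Learning Theory*, 2023.

D. F. de Bernardini, C. Gallesco, and S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Processes and their Applications*, 128:3221–3252, 2018.

N. Golrezaei, H. Nazerzadeh, and P. Rusmevichientong. Real-time optimization of personalized assortments. *Management Science*, 60:1532–1551, 2014.

S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

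Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71:19–35, 1986.

K.-H. Li. Pool size selection for the sampling/importance resampling algorithm. *Statistica Sinica*, 17:895–907, 2007.

J. Liu, M. H. Yassaee, and S. Verdú. Sharp bounds for mutual covering. arXiv:1901.00179, 2019.

S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17:2545–2593, 2015.

N. Thams, S. Saengkyongam, N. Pfister, and J. Peters. Statistical testing under distributional shifts. *Journal of the Royal Statistical Society Series B*, 85:597–663, 2023.

# Supplemental Material

We write $\rho=\rho_0$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The symbol $\lesssim$ hides a universal constant.

## S1 Proof of Lemma 2.1

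The Poisson argument adapts that of Popov and Teixeira (2015). Discounting scarce items is also a familiar device in online allocation (Golrezaei et al., 2014).

The claim holds for $i=0$. Suppose that it holds for $i-1$, and condition also on $X_i$, which is independent of the past and of the donors. Step 2 is equivalent to giving each active donor at $y$ an independent exponential clock of rate $w_i(y)$, and recording the time $\xi_i$ and the owner of the first ring. By the marking theorem, the pairs of finite ringing times and donor values form a Poisson process with intensity $\lambda_i(t,y)\,dt\,\nu(dy)$, where
$$\lambda_i(t,y)=h_{i-1}(y)w_i(y)e^{-tw_i(y)}.$$
By the Mecke formula, its first point has the possibly defective density
$$\lambda_i(t,y)\exp\Big\{-\int_0^t\!\!\int\lambda_i\,d\nu\,dt'\Big\}.\tag{S1}$$
Given that point, the other points form the same Poisson process restricted to times after $\xi_i$. Their donor values, together with those whose clocks never ring, have intensity $h_{i-1}e^{-\xi_iw_i}\,d\nu=h_i\,d\nu$. ∎

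## S2 Proof of Theorem 2.1

We may assume $H<\infty$. Let $\mathcal E$ denote the first term in the brackets of (3).

**Part 1: change of measure.** Let $\mathbb Q$ be the law of $(X_i,\xi_i,\widehat Y_i)_{i\le m}$ for the sampler of Lemma 2.1, restricted to the event of no abortion. Under a second law $\mathbb P$, let the pairs $(X_i,Y_i)$ be independent with law $P$, and let the $\xi_i$ be independent standard exponentials, independent of the pairs. The function $h_i$ is determined by $(X_l,\xi_l)_{l\le i}$, so $h_i$, $w_i$ and $\lambda_i$ are defined under $\mathbb P$ as well. All expectations in this proof are under $\mathbb P$.

Write $\rho_i=\rho(X_i,\cdot)$ and $I_i(f)=\int_0^{\xi_i}\!\int f\,d\nu\,dt$. By (S1), the ratio of the densities of $\mathbb Q$ and $\mathbb P$ is
$$\Lambda=\prod_{i=1}^m\frac{\lambda_i(\xi_i,Y_i)}{\rho_i(Y_i)}\exp\{-I_i(\lambda_i-\rho_i)\},$$
and the error is at most $\mathrm E(1-\Lambda)_++\Pr(N>n)$. We claim that
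$$\mathrm E(1-\Lambda)_+\lesssim\sqrt{\mathcal H},\qquad\mathcal H=\sum_{i=1}^m\mathrm E\int_0^\infty e^{-t}\int(\sqrt{\lambda_i}-\sqrt{\rho_i})^2\,d\nu\,dt.\tag{S2}$$
This is an inequality of the type due to Kabanov et al. (1986), and we prove it directly.

Condition on $X_i$ and the first $i-1$ rounds. For bounded $f$, both $f(\xi_i,Y_i)$ and $I_i(f\rho_i)$ have mean $\int_0^\infty e^{-t}\int f\rho_i\,d\nu\,dt$. An integration by parts in $t$ shows that their difference has second moment $\int_0^\infty e^{-t}\int f^2\rho_i\,d\nu\,dt$.

Let $D_i=\{(t,y):|\lambda_i-\rho_i|\ge\rho_i/2\}$. Put $f_i=\log(\lambda_i/\rho_i)$ off $D_i$, and $f_i=0$ on $D_i$. Then
$$(\lambda_i+\rho_i)\mathbb 1_{D_i}+\{f_i^2+e^{f_i}-1-f_i\}\rho_i\lesssim(\sqrt{\lambda_i}-\sqrt{\rho_i})^2.$$
So the probability that $(\xi_i,Y_i)\in D_i$ for some $i$ is $\lesssim\mathcal H$. Outside that event,
$$\log\Lambda=\sum_i\{f_i(\xi_i,Y_i)-I_i(f_i\rho_i)\}-\sum_iI_i\big\{(e^{f_i}-1-f_i)\rho_i+(\lambda_i-\rho_i)\mathbb 1_{D_i}\big\}.$$
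The first sum is a martingale with second moment $\lesssim\mathcal H$. The second has absolute mean $\lesssim\mathcal H$. Since $(1-\Lambda)_+\le1\wedge|\log\Lambda|$, we get $\mathrm E(1-\Lambda)_+\lesssim1\wedge(\mathcal H+\sqrt{\mathcal H})$, which proves (S2).

**Part 2: reduction to the stock deficit.** Let $\delta=\sqrt{\widehat\rho}-\sqrt\rho$ and $u_i=\{\log(\ell_i/h_i)\}_+$. On $\{\widehat\rho>4\rho\}$ we have $\rho\le\delta^2$ and $\widehat\rho\le4\delta^2$. Also $\lambda_{i+1}=\widehat\rho\,e^{-u_i-tw_{i+1}}$ and $w_{i+1}\le\widehat\rho/k_i$, with the kernels evaluated at $(X_{i+1},y)$. Therefore
$$(\sqrt{\lambda_{i+1}}-\sqrt\rho)^2\lesssim\delta^2+(1+t^2)\rho\,\{(\rho/k_i)\wedge1\}^2+\rho\,(u_i\wedge1)^2.$$
Now $u_i$ is independent of $X_{i+1}$, and $\int\rho(x,y)\mu(dx)=1$. Hence
$$\mathcal H\lesssim mH^2+\sum_{i=0}^{m-1}\mathrm E\{(R/k_i)\wedge1\}^2+\sum_{i=0}^{m-1}\int\mathrm E(u_i\wedge1)^2\,d\nu.\tag{S3}$$

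Fix $i<m$ and $y$. For a kernel $g\ge0$, define
$$T(g)=\sum_{l=0}^{i-1}\frac{\xi_{l+1}g(X_{l+1},y)}{\ell_l},\qquad M(g)=T(g)-\mathrm ET(g),\qquad a_i=\sum_{l=0}^{i-1}\frac1{\ell_l}.$$
The summands of $T(g)$ are independent, and $\mathrm ET(g)=a_i\int g\,d\mu$. We have $\log(L/h_i)\le T(\widehat\rho)$ by (2), and $\log(\ell_l/\ell_{l+1})\ge(\ell_l-\ell_{l+1})/\ell_l$. It follows that
$$u_i\le\{T(\widehat\rho)-a_i-\beta_i\}_+,\qquad\beta_i=\log\frac L{\ell_0}+\sum_{l<i}\frac{\ell_l-\ell_{l+1}-1}{\ell_l}.\tag{S4}$$

Put $\tau_i=s^2/\sqrt{k_0k_i}$, so that $\tau_i\le s\le k_i\le n$. We have $\log(L/\ell_0)\ge s/L\ge s/(3k_0)$. Since $s\geq1$, we also have $\ell_l\le2k_l\le4x$ for $x\in[k_{l+1},k_l]$. Thus
$$\beta_i\ge\frac s{3k_0}+\frac{s}{16k_0^{1/4}}\int_{k_i}^{k_0}x^{-7/4}\,dx\ge\frac1{12}\sqrt{\tau_i/k_i}.\tag{S5}$$

**Part 3: moments of the deficit.** Let $g=\widehat\rho\wedge4\rho$, so that $\widehat\rho\le g+4\delta^2$. Let $g_1,g_2,g_3$ be the restrictions of $g$ to $\{\rho\le\tau_i\}$, $\{\tau_i<\rho\le n\}$ and $\{\rho>n\}$. By (S4),
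$$u_i\le\{M(g_1)-\beta_i\}_++|M(g_2)|+T(g_3+4\delta^2)+a_i\Big(\int g\,d\mu-1\Big)_+.\tag{S6}$$

Consider first the last two terms. Since $g-\rho\le3\sqrt\rho\,|\delta|$, the Cauchy–Schwarz inequality gives $(\int g\,d\mu-1)_+^2\le9\int\delta^2d\mu$. Since $a_i\le\log\{m/(m-i)\}$, we have $\sum_{i<m}(a_i+a_i^2)\le3m$. Using $(T\wedge1)^2\le T$, these two terms contribute $\lesssim m\mathrm P(R>n)+mH^2$ to (S3).

For the first two terms, note that $\sum_{l<i}\ell_l^{-p}\le k_i^{1-p}$ for $p=2,4$. This gives
$$\int\mathrm EM(g_2)^2\,d\nu\lesssim k_i^{-1}\,\mathrm E\{R\,\mathbb 1(\tau_i<R\le n)\}$$
and
$$\mathrm EM(g_1)^4\lesssim k_i^{-2}\Big(\int g_1^2\,d\mu\Big)^2+k_i^{-3}\int g_1^4\,d\mu\lesssim k_i^{-2}\int\rho^3\,\mathbb 1(\rho\le\tau_i)\,d\mu.$$
The last step uses the Cauchy–Schwarz inequality, $\int\rho\,d\mu=1$ and $\tau_i\le k_i$. Since $(z-\beta)_+^2\le z^4/\beta^2$, (S5) yields
$$\int\mathrm E\{M(g_1)-\beta_i\}_+^2\,d\nu\lesssim(k_i\tau_i)^{-1}\,\mathrm E\{R^2\,\mathbb 1(R\le\tau_i)\}.$$
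Finally, $\{(R/k_i)\wedge1\}^2\le k_i^{-1}\min(R_n,R_n^2/\tau_i)$, because $\tau_i\le k_i\le n$. Altogether,
$$\mathcal H\lesssim mH^2+m\mathrm P(R>n)+\mathrm E\Sigma(R_n),\qquad\Sigma(z)=\sum_{i<m}\frac{\min(z,z^2/\tau_i)}{k_i}.\tag{S7}$$

**Part 4: summation.** Let $0\le z\le n$. If $r\le m$, put $b=zk_0/s^2\le16nz/r^2$. Comparing the sum with the integral of a decreasing function gives
$$\Sigma(z)\le z\int_0^{k_0}\min\{1,b\sqrt{x/k_0}\}\,\frac{dx}x\lesssim z\log(1+b)\lesssim\frac mn\,z\log(1+nz/r^2).$$
If $r>m$, then $k_i\ge\tau_i\ge n/64$, so $\Sigma(z)\lesssim mz^2/n^2$. The same bound follows, because $\log(1+nz/r^2)\ge z/(2n)$. In addition, $m\mathrm P(R>n)\log2\le\mathcal E$. Hence $\mathcal H\lesssim\mathcal E+mH^2$.

It remains to bound $\Pr(N>n)$. By Chebyshev's inequality it is $\lesssim q:=1\wedge(n/r^2)$. Considering the cases $r\le m$ and $r>m$ shows that $q\le4m/n$. Moreover, $\mathrm P(R<1/2)=\int\rho\,\mathbb 1(\rho<1/2)\,d(\mu\otimes\nu)\le1/2$, so $\mathcal E\gtrsim(m/n)q\gtrsim q^2$. Together with (S2), this proves (3). ∎

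## S3 Proof of Theorem 3.1

Given finite partitions of the two spaces into cells of positive mass, let $\bar\rho$ be the average of $\rho$ over each product cell. It is again a copula density. Along refining partitions that generate the Borel sets up to null sets, martingale convergence gives $\|\rho-\bar\rho\|_2\to0$ if $\mathrm ER<\infty$, and $\|\bar\rho\|_2\to\infty$ otherwise.

**Proof of (i).** Suppose that, along a subsequence, $r\le t\sqrt m$ and some hot decks have vanishing error. Choose sets with $P(A\times B)\ne\mu(A)\nu(B)$, and put
$$Z_1=\sum_{i\le m}\frac{\mathbb 1_A(X_i)-\mu(A)}{\sqrt m},\quad Z_2=\sum_{i\le m}\frac{\mathbb 1_B(\widehat Y_i)-\nu(B)}{\sqrt m},\quad Z_3=\sum_{j\le n}\frac{\mathbb 1_B(\widetilde Y_j)-\nu(B)}{\sqrt m}.$$
Then $|Z_2-Z_3|\le t$, and the triple is tight. In any subsequential limit, $(Z_1,Z_2)$ is centered Gaussian with nonzero covariance, and $Z_3$ is centered Gaussian and independent of $Z_1$. So $\mathrm E(Z_2-Z_3\mid Z_1)$ is a nonzero multiple of $Z_1$. This is unbounded, contradicting $|Z_2-Z_3|\le t$.

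**Proof of (ii).** We first build a hot deck for $\bar\rho$. Each recipient independently draws a response cell from the law $\bar\rho(X_i,\cdot)\,d\nu$ and takes the first unused donor in that cell. With an infinite sequence of donors, the output would be an exact sample from $\bar\rho\,d(\mu\otimes\nu)$. With $n$ donors, the demand and supply in a cell $B$ are independent binomial variables with $m$ and $n$ trials and success probability $\nu(B)$. By Chebyshev's inequality, the error for this target is at most
$$\eta=\sum_B\frac{m+n}{r^2\nu(B)}.$$
For fixed partitions, $\eta\to0$ when $r/\sqrt m\to\infty$.

Next we break the pairs and rematch them. Let
$$\Gamma_\rho(x,y)=\frac1{m!}\sum_\pi\prod_{i=1}^m\rho(x_i,y_{\pi(i)})$$
be the density, with respect to $\mu^{\otimes m}\otimes\nu^{\otimes m}$, of a sample from $P$ whose responses have been uniformly shuffled. Shuffle the output of the above hot deck. Then reassign it by a permutation $\pi$ drawn with probability proportional to $\prod_i\rho(x_i,y_{\pi(i)})$, or arbitrarily if all products vanish. This last operation maps the law with density $\Gamma_\rho$ to $P^{\otimes m}$. Therefore
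$$\Delta(m,n)\le\eta+\tfrac12\|\Gamma_\rho-\Gamma_{\bar\rho}\|_2.\tag{S8}$$

The operator $\mathsf Tg(x)=\mathrm E\{g(Y)\mid X=x\}$ has kernel $\rho$, so it is Hilbert–Schmidt. Let $1=\sigma_0\ge\sigma_1\ge\cdots$ be its singular values. The function $\Gamma_\rho$ is the kernel of $\mathsf T^{\otimes m}$ composed with the projection onto symmetric tensors. This gives the formula of Bai and Hsing (2005), which is also Theorem 1 of Jiao et al. (2025) for equal sample sizes:
$$\|\Gamma_\rho\|_2^2=\sum_{e_1+e_2+\cdots\le m}\ \prod_{j\ge1}\sigma_j^{2e_j},$$
where the $e_j$ are nonnegative integers.

The operator with kernel $\bar\rho$ is $\mathsf T$ composed on both sides with orthogonal projections, so its singular values satisfy $\bar\sigma_j\le\sigma_j$. Moreover, $\Gamma_{\bar\rho}$ is the conditional expectation of $\Gamma_\rho$ given the cells of all $2m$ coordinates. If $\sigma_1<1$, a termwise comparison gives
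$$\|\Gamma_\rho-\Gamma_{\bar\rho}\|_2^2=\|\Gamma_\rho\|_2^2-\|\Gamma_{\bar\rho}\|_2^2\le\prod_{j\ge1}(1-\sigma_j^2)^{-1}-\prod_{j\ge1}(1-\bar\sigma_j^2)^{-1}.$$
Both products are finite, and the logarithm of their ratio is at most
$$\frac{\sum_j(\sigma_j^2-\bar\sigma_j^2)}{1-\sigma_1^2}=\frac{\|\rho-\bar\rho\|_2^2}{1-\sigma_1^2}.$$
So the last term in (S8) tends to zero, uniformly in $m$, as the partitions are refined. This proves (ii) when $\sigma_1<1$.

If $\sigma_1=1$, compactness gives a nonconstant $g$ with $\|\mathsf Tg\|_2=\|g\|_2$, so that $g(Y)$ is almost surely a function of $X$. Hence $\mathbb 1_A(X)=\mathbb 1_B(Y)$ almost surely for some sets with $p=\mu(A)\in(0,1)$. The conditional laws on $A\times B$ and $A^c\times B^c$ have copula densities $p\rho$ and $(1-p)\rho$. Their squared norms, taken under their own marginals, are each at least one and add up to $\|\rho\|_2^2$. After finitely many such splits, $P$ is a mixture of blocks that each have $\sigma_1<1$.

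Given the block memberships of all recipients and donors, the blocks are independent instances of the problem. With probability tending to one, a block of mass $p$ has at least $pr/2$ more donors than recipients. Apply (S8) within each block and add the errors.

**Proof of (iii).** As in Jiao et al. (2025), we pass to finite partitions. The test, however, must withstand an arbitrary choice of discarded donors. Fix $t>0$ and $r=\lfloor t\sqrt m\rfloor$, and put
$$G_m=m^{-1/2}\sum_{i\le m}\{\bar\rho(X_i,\cdot)-1\},\qquad f=(G_m)_+,\qquad F=\|f\|_{L^2(\nu)}.$$
Consider the event
$$\mathcal T=\Big\{\sum_{i\le m}f(Y_i)>m\int f\,d\nu+\sqrt m\,F^2/2\Big\}.$$
Condition on the cells of the $X_i$, and suppose that $\max G_m\le\sqrt m$, $F\ge4t$ and $n\le2m$.

Under $P^{\otimes m}$, the sum has conditional mean $m\int f\,d\nu+\sqrt mF^2$. Its conditional variance is at most $\int f^2(m+\sqrt mG_m)\,d\nu\le2mF^2$. So $\mathcal T$ has conditional probability at least $1-8/F^2$.

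Under any hot deck, the sum is at most $\sum_{j\le n}f(\widetilde Y_j)$, because $f\ge0$. This upper bound has conditional mean at most $m\int f\,d\nu+t\sqrt mF$ and conditional variance at most $2mF^2$. So $\mathcal T$ has conditional probability at most $32/F^2$.

For fixed partitions, $G_m$ converges in law to a centered Gaussian step function $G$, and in particular $\Pr(\max G_m\le\sqrt m)\to1$. By symmetry, $\mathrm E\|G_+\|_2^2=\|\bar\rho-1\|_2^2/2$. The covariance operator of $G$ has norm at most one, since conditional expectation is a contraction. Thus $\|G_+\|_2$ is a 1-Lipschitz function of a standard Gaussian vector, and its variance is at most one by the Gaussian Poincaré inequality. It follows that $\|G_+\|_2\to\infty$ in probability as the partitions are refined.

Letting $m\to\infty$ and then refining, we obtain $\Delta(m,m+\lfloor t\sqrt m\rfloor)\to1$ for every $t$. A diagonal choice $t=t_m\to\infty$ completes the proof. ∎

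## S4 Proof of Theorem 3.2

Part (i) follows from (3) by dominated convergence, since $n/r^2\to0$.

For (ii), choose increasing integers $K_j$ with $\psi(K_j)\le8^{-j}\log K_j$, and put $\varepsilon_j=4^j/\log K_j\le2^{-j}$. Let $X$ be uniform on $[0,1]$, and divide its range into sets that we call types. For $j\ge1$ and $1\le b\le K_j$, type $(j,b)$ has probability $\varepsilon_j/K_j^2$. Given this type, $Y$ is uniform on the $b$th of $K_j$ equal subintervals of $[0,1]$. The remaining probability goes to one further type, given which $Y$ is uniform on $[0,1]$.

Then $\nu$ is uniform. The variable $R$ equals $K_j$ with probability $\varepsilon_j/K_j$, and equals one on the remaining type. So $\mathrm E\{R\psi(R)\}\le\psi(1)+\sum_j2^{-j}<\infty$.

Fix $\gamma<1$ and a large $j$, and write $K=K_j$ and $\varepsilon=\varepsilon_j$. Take $m=\lceil K^{1+2^{-j}}\rceil$, so that $r=\lfloor m^\gamma\rfloor\le K/4$. Put
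$$V=\varepsilon\sum_{k=K}^m\frac1k\ge\varepsilon\log(m/K)\ge2^j.$$
For $K\le k\le m$, let $i=m-k+1$. If $X_i$ has type $(j,b)$ for some $b$, let $c_k$ count the responses of records $i,\dots,m$ in the $b$th subinterval, and set
$$\zeta_k=\frac{Kc_k}{k+r}-1.$$
Otherwise set $\zeta_k=0$. The test statistic is $Z=\prod_{k=K}^m(1+V^{-1/2}\zeta_k)$, whose factors are positive.

*Under an online hot deck*, $k+r$ donors are unused when recipient $i$ arrives. Replacing $c_k$ by the number of these donors in the $b$th subinterval can only increase $\zeta_k$. The type of $X_i$ is independent of the donors, the seed and the earlier recipients, and $b$ is uniform given $j$. Each enlarged factor therefore has conditional mean one, and $\mathrm EZ\le1$.

*Under $P^{\otimes m}$*, record $i$ itself contributes one to $c_k$. Conditionally on records $i+1,\dots,m$, the mean of $\zeta_k$ is thus the constant
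$$\frac\varepsilon K\cdot\frac{K-1-r}{k+r}\ge\frac\varepsilon{4k}.$$
Those records determine $\zeta_K,\dots,\zeta_{k-1}$, so the $\zeta_k$ are uncorrelated. Given the type $(j,b)$, the count $c_k-1$ is binomial with parameters $k-1$ and $1/K$. Hence
$$\mathrm E\zeta_k^2\le\frac\varepsilon K\Big(\frac{K^2}{k^2}+\frac Kk\Big)\le\frac{2\varepsilon}k.$$
As $j\to\infty$, it follows that $\sum_k\zeta_k\ge V/4-O_p(\sqrt V)$ and $\sum_k\zeta_k^2=O_p(V)$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain $\log Z\ge\sqrt V/4-O_p(1)$.

The event $\{\log Z>\sqrt V/8\}$ thus has probability tending to one under $P^{\otimes m}$. By Markov's inequality, it has probability at most $e^{-\sqrt V/8}$ under every online hot deck. ∎

## S5 Proof of Theorem 4.1

Inequality (5) extends the one-observation converse of Liu et al. (2019, Theorem 5). Let $p=\mathrm P(R>2n)$, which we may assume positive, and let $k=\min(m,\lfloor1/p\rfloor)$. Then $\frac12\min(1,mp)\le kp\le1$.

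Consider the event that one of the first $k$ records lies in $\{\rho>2n\}$. Under $P^{\otimes m}$, its probability is $1-(1-p)^k\ge(1-e^{-1})kp$. Under a hot deck, a union bound over recipients and donors shows that its probability is at most $kn\,(\mu\otimes\nu)(\rho>2n)\le kp/2$. The difference is at least $kp/8$, which proves (5).

Clearly (c) implies (b). If (b) holds with $n_m\le cm$, then (5) gives $m\mathrm P(R>2cm)\to0$, and (a) follows by monotonicity. If (a) holds, then
$$\eta_m:=\frac1m\mathrm E(R\wedge2m)^2=\frac1m\int_0^{2m}2t\,\mathrm P(R>t)\,dt\to0.$$
Take $r_m=\max(4,\lceil m\eta_m^{1/4}\rceil)=o(m)$. For large $m$, (4) bounds the error by $C\eta_m^{1/4}$, which proves (c).

Finally, suppose that $\mathrm P(R>t)\asymp t^{-\alpha}$ with $0<\alpha\le1$. By (5), vanishing error requires $mn^{-\alpha}\to0$. Conversely, this condition implies $r/n\to1$. Since $\mathrm ER_n^2=O(n^{2-\alpha})$, inequality (4) then bounds the error by $O(\sqrt{mn^{-\alpha}})$. ∎
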